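# Quadratic state-action control barrier functions: When one convex constraint can replace a non-convex safety filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-action control barrier function (SACBF) that is convex quadratic in the input turns a safety filter into one convex program. This form appears conservative, because safe input sets can be non-convex and safe policies may have to be discontinuous. We study its cost for continuously differentiable discrete-time systems on a compact, robustly control-invariant set. Suppose that the input Jacobian does not vanish and that the linearization is uniformly stabilizable along the trajectories in the set. Then every robustly safe policy, however discontinuous, is reproduced up to any small distance $\eta$ from its graph by one quadratic SACBF designed for it. The safe set of this SACBF contains any prescribed fraction $1-\varepsilon$ of the original set, and the remaining states can enter it in one step. Its disturbance margin is proportional to $\eta$ and independent of $\varepsilon$. For a non-vanishing input Jacobian, uniform stabilizability is also necessary for such a margin. With a positive but not necessarily proportional margin, the conclusion holds for an open dense set of smooth systems. A planar linear example shows that the orders in $\eta$ and $\varepsilon$ are optimal.

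## I. Introduction

A safety filter corrects the input of a learning-based controller so that the constraints hold at all times. For discrete-time systems, a filter built on a control barrier function (CBF) is usually a non-convex program [3]. He, Shi, van den Boom and De Schutter [1] proposed to learn instead a function $Q(x,u)$, called an SACBF, that is convex quadratic in $u$. They show that a quadratic SACBF exists near the origin for control-affine systems with a stabilizable linearization. They have no such guarantee for non-affine systems. They also note that the quadratic form gives up universal approximation, and they describe a trade-off between online cost and safety.

Later work has addressed convexity or the size of the safe set. Convex filters have been derived from concavity properties of the barrier [4], [5]. A state-action barrier on the maximal robust safe set is constructed in [6], without a convexity guarantee. The converse theorem in [2] assumes a continuous safe policy and does not yield a convex constraint either.

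There is a topological reason to expect a trade-off. A strictly feasible convex SACBF always yields a continuous safe policy (Lemma 1). Obstructions to continuous feedback are well known in continuous time [7], [8], and model predictive control (MPC) laws can be necessarily discontinuous [9]. Such laws cannot be approximated arbitrarily well, in the uniform sense used in [10], by a continuous network. A common remedy is to add switching logic [11].

We show that, under the assumptions below, the obstruction matters only at the initial time. The contributions are as follows.

**(i) One convex constraint suffices after the first step.** For uniformly stabilizable systems with a non-vanishing input Jacobian, any robustly safe policy, such as a tightened non-convex filter, is approximately reproduced by a single quadratic SACBF (Theorem 1). An arbitrarily small fraction of the safe set is given up, and it is recovered in one step. The robustness margin is proportional to the accuracy.

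**(ii) An exact characterization.** For a non-vanishing input Jacobian, convex SACBFs achieve this proportional margin for all robustly safe policies only if the system is uniformly stabilizable (Theorem 2).

**(iii) Generic systems.** If only a positive margin is required, the construction works for an open dense set of smooth systems, with no control-affine structure, equilibrium or terminal set (Theorem 3).

The idea is to use a small part of the input to place the next state far from the discontinuities of the policy. Symbolic models built from local stabilizing feedback appear in [12] and, with ellipsoidal cells that may overlap, in [13]. We need invariant cells that are *separated* and can still be reached from every state in one step. We obtain them from uniformly discrete dense forests, first constructed by Solomon and Weiss [14].

## II. Preliminaries and problem formulation

### A. Preliminaries

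Consider
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in X\subset\mathbb R^n,\quad u_t\in U\subset\mathbb R^m, \tag{1}$$
where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuously differentiable and $X$ is compact. We write $|\cdot|$ for the Euclidean and spectral norms and $\mathbb B$ for the closed unit ball. The set $U$ is a polytope of diameter $D_U$ that contains a ball $\bar u+r_U\mathbb B$ with $r_U>0$. All trajectories have inputs in $U$.

Put $A=\partial f/\partial x$ and $G=\partial f/\partial u$. On $X\times U$, let $L\ge1$ bound both the Lipschitz constant of $f$ and the norm of $[A\;G]$, and let $\omega$ be a non-decreasing modulus of continuity of $[A\;G]$. A set is *$s$-separated* if its distinct points are at least $s$ apart.

**Definition 1 (Reference policy).** Let $K\subseteq X$ be non-empty and compact. Any map $\kappa:K\to U$ with
$$f(x,\kappa(x))+\lambda\mathbb B\subseteq K\qquad\forall x\in K$$
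is a *reference policy with margin* $\lambda>0$. Its graph is denoted by $\operatorname{gr}\kappa$. The set $K$ is *contractive* if it has a reference policy.

No regularity of $\kappa$ or $K$ is required. The safe sets of the contractive-set CBFs of [1] are contractive. So is the maximal robust control-invariant subset of $X$ for disturbances in $\lambda\mathbb B$, if it is non-empty. From now on, $K$ is contractive.

### B. Convex state-action control barrier functions

Given a nominal policy $\pi_0$, the filter of [1] is
$$\min_{u\in U}|u-\pi_0(x)|\quad\text{s.t.}\quad Q(x,u)\le0, \tag{2}$$
with the parameterization
$$Q(x,u)=q_1(x)+q_2(x)u+u^TQ_3(x)u,\qquad Q_3(x)\succeq0. \tag{3}$$
We use a robust form of their definition.

**Definition 2 (Convex SACBF).** Let $Q$ be continuous, and convex in $u$. It is a *convex SACBF with margin* $\rho>0$ and non-empty compact safe set $S\subseteq X$ if, for every $x\in S$,

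(i) $\min_{u\in U}Q(x,u)<0$, and

(ii) every $u\in U$ with $Q(x,u)\le0$ satisfies $f(x,u)+\rho\mathbb B\subseteq S$.

The pairs $(x,u)$ in (ii) are called *accepted*.

**Definition 3 (Realization).** Such an SACBF *realizes* $\kappa$ *with accuracy* $\eta$ if $S\subseteq K$ and

(i) every accepted pair is within distance $\eta$ of $\operatorname{gr}\kappa$, and

(ii) every $x\in K$ has an *entry input* $u\in U$ such that $(x,u)$ is within distance $\eta$ of $\operatorname{gr}\kappa$ and $f(x,u)+\rho\mathbb B\subseteq S$.

A realization keeps every state of $K$ safe. If $x_0\notin S$, one applies an entry input once. At all other times one solves the convex problem (2).

### C. Limitations of convex SACBFs

**Lemma 1.** For every convex SACBF there is a continuous $\pi:S\to U$ with $Q(x,\pi(x))<0$ on $S$.

*Proof:* Cover $S$ by finitely many relatively open sets on which $Q(\cdot,u_i)<0$ for a fixed $u_i\in U$. Average the $u_i$ with a subordinate partition of unity. $\square$

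*Problem P1: expressiveness.* A contractive set need not admit a continuous safe policy, so $S=K$ can be impossible. How much of $K$, and of the behavior of $\kappa$, can (3) retain?

*Problem P2: robustness.* Removing thin strips around the discontinuities of $\kappa$ is not enough, since trajectories may enter the strips later. When can this be prevented with a margin comparable to $\lambda$?

## III. Existence of quadratic SACBFs

### A. Uniformly stabilizable systems

**Assumption 1.** $G(x,u)\ne0$ on $K\times U$.

By compactness, there are then $r\ge1$ and $b\in(0,1]$ such that the $r$th largest singular value of $G$ is at least $b$ on $K\times U$. We fix such a pair. The choice $r=1$ is always possible.

The *linearization* along a sequence of pairs $(x_t,u_t)$ is
$$\xi_{t+1}=A_t\xi_t+G_tv_t,\qquad A_t=A(x_t,u_t),\quad G_t=G(x_t,u_t). \tag{4}$$

**Definition 4.** System (1) is *uniformly stabilizable on $K$* with constant $M\ge1$ if the following holds. For every finite trajectory with $x_0,\dots,x_N\in\operatorname{int}K$ and every $\xi_0$, system (4) has a solution with
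$$\sum_{t=0}^{N}|\xi_t|^2+\sum_{t=0}^{N-1}|v_t|^2\le M|\xi_0|^2 .$$

**Theorem 1 (Sufficiency).** Suppose that Assumption 1 holds and that (1) is uniformly stabilizable on $K$. There are $\eta_0>0$ and $C\ge1$, with $C$ depending only on $M$, $L$, $b$ and $D_U/r_U$, for which the following holds.

Let $\kappa$ be a reference policy with margin $\lambda$, let $0<\eta\le\min\{\lambda,\eta_0\}$, and put
$$\rho=C^{-n/r}\eta .$$
For every $\varepsilon\in(0,1)$ and every Borel probability measure $\mu$ on $K$, there are $\pi:\mathbb R^n\to U$ and $S\subseteq K$ such that:

(a) the function
$$Q(x,u)=|u-\pi(x)|^2-\rho^2 \tag{5}$$
is a convex SACBF with margin $\rho$ and safe set $S$, and it realizes $\kappa$ with accuracy $\eta$;

(b) $\mu(S)\ge1-\varepsilon$;

(c) $\pi$ is Lipschitz with constant at most $3D_Un^{3/2}/(\varepsilon\rho)$.

The proof is in Appendix C. The function (5) has the form (3) with $Q_3=I$. A larger safe set requires a steeper $\pi$, but it does not reduce the margin.

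**Theorem 2 (Necessity).** Let Assumption 1 hold. Suppose that there are $\gamma,\eta_0>0$ such that, for all $\lambda>0$ and $0<\eta\le\min\{\lambda,\eta_0\}$, every reference policy with margin $\lambda$ is realized with accuracy $\eta$ by a convex SACBF with margin $\gamma\eta$. Then (1) is uniformly stabilizable on $K$.

The proof is in Appendix D. Under Assumption 1, realization with a proportional margin is therefore equivalent to uniform stabilizability. Whenever general convex functions achieve it, the form (5) does too.

**Corollary 1 (Linear systems).** If $f(x,u)=Ax+Gu$ with $G\ne0$, then Theorem 1 applies to every contractive set, convex or not, with $r=\operatorname{rank}G$.

*Proof:* It suffices to show that $(A,G)$ is stabilizable. Otherwise $A$ has a left eigenvector $\psi$ with $\psi^*G=0$ and an eigenvalue of modulus at least one. Let $x$ maximize $|\psi^*x|$ over $K$. Then $f(x,\kappa(x))$ is a maximizer in $\operatorname{int}K$, which is impossible for a non-zero seminorm. $\square$

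### B. Generic systems

Call a trajectory of length $\ell$ *regular* if $G_t\neq0$ for all $t<\ell$ and (4) can be steered from $\xi_0=0$ to any $\xi_\ell$.

**Assumption 2.** For each $x\in X$ there is an $\ell\geq 1$ such that every trajectory of length $\ell$ from $x$ with $x_1,\dots,x_\ell\in\operatorname{int}X$ is a limit of regular trajectories from $x$.

**Theorem 3.** (i) Let Assumption 2 hold. For every contractive $K$, every reference policy with margin $\lambda$ and every $\eta\in(0,\lambda]$, there is a $\rho>0$ such that conclusions (a)–(c) of Theorem 1 hold for all $\varepsilon$ and $\mu$.

(ii) Assumption 2 holds on an open dense subset of $C^\infty(\mathbb R^{n+m},\mathbb R^n)$, in the topology of uniform convergence of each derivative on compact sets.

(iii) It also holds if $f$ is real analytic and, for every $x\in X$, the map $f(x,\cdot)$ is non-constant and the set reachable from $x$ has non-empty interior.

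The proof is in Appendix E.

## IV. Constructing the SACBF

### A. Separated targets that can be reached in one step

When $r<n$, small changes of the input may move the successor state only along a low-dimensional disc. Such a disc can miss every point of a lattice by a fixed fraction of the spacing. A dense forest is a point set that comes close to all long segments [14]. We need a version for discs, with several colors. Its proof, in Appendix A, is probabilistic, as are the constructions in [15], [16].

**Lemma 2.** Let $1\le r\le n$ and $J\ge1$ be integers, let $\delta\in(0,1]$, and put $H=(60J/\delta)^{2n/r}$. There are disjoint sets $P_1,\dots,P_J\subset\mathbb R^n$ whose union is $1$-separated and which have the following properties.

(i) Every $r$-dimensional disc of radius $H$ passes within $\delta$ of every $P_j$.

(ii) Let $x\in X$, $\sigma>0$ and $v+\sigma\mathbb B\subseteq U$. Suppose that the $r$th singular value of $G(x,v)$ is at least $b>0$ and that $\omega(\sigma)\le\delta b/H$. Put $s=b\sigma/H$. Then for every $j$ there are $u\in v+\sigma\mathbb B$ and $p\in sP_j$ with $|f(x,u)-p|\le2\delta s$.

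### B. From a finite skeleton to an SACBF

Fix a reference policy $\kappa$ with margin $\lambda$, and fix $\eta\in(0,\lambda]$.

**Definition 5 (Skeleton).** Let $M\ge1$ and $\delta=1/(32M^{3/2})$. Let $s\in(0,\eta/4]$ satisfy $\omega(s)\le\delta$. An *$M$-skeleton at scale $s$* is a pair of maps $\nu:K\to U$ and $\tau:K\to\mathbb R^n$ with the following properties.

(S1) For all $x\in K$,
$$\nu(x)+s\mathbb B\subseteq U,\qquad \operatorname{dist}\big((x,\nu(x)),\operatorname{gr}\kappa\big)\le\frac{\eta}{4L},\qquad |f(x,\nu(x))-\tau(x)|\le2\delta s .$$

(S2) The set $P=\tau(K)$ is $s$-separated.

(S3) For every orbit $p_{t+1}=\tau(p_t)$ in $P$ and every $\xi_0$, the linearization along $(p_t,\nu(p_t))$ has a solution with $\sum_{t\ge0}(|\xi_t|^2+|v_t|^2)\le M|\xi_0|^2$.

Since $\eta/4+2\delta s<\eta/2$ and $\eta\le\lambda$, condition (S1) implies
$$p+\tfrac{\eta}{2}\mathbb B\subseteq K\qquad\forall p\in P. \tag{6}$$
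Hence $P$ is a finite subset of $K$, and the orbits in (S3) are defined.

**Lemma 3.** If an $M$-skeleton at scale $s$ exists, then conclusions (a)–(c) of Theorem 1 hold for every $\rho\in(0,\delta s/(2L)]$ and all $\varepsilon$ and $\mu$.

The proof is in Appendix B. The transition error $2\delta s$ is much smaller than the separation $s$. Local linear feedback therefore makes a union of disjoint ellipsoids around $P$ invariant, and every state of $K$ can be sent deep into this union. The resulting policy is discontinuous, but no successor state comes near its discontinuities. They can then be smoothed in arbitrarily thin strips.

## V. Performance analysis and discussion

### A. Performance analysis

Suppose that $K$ has a reference policy with margin $\lambda$. For $0<\lambda'\le\lambda$, define
$$I_{\lambda'}(x)=\min\{|u-\pi_0(x)| : u\in U,\ f(x,u)+\lambda'\mathbb B\subseteq K\}.$$
This is the correction made by a globally solved non-convex filter with margin $\lambda'$.

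**Corollary 2.** Let $(Q,S)$ be given by Theorem 1 or Theorem 3.

(i) *(Learning errors and model mismatch.)* Let $|Q_\theta-Q|\le\Delta\le\rho^2/2$ on $S\times U$, and let the real system differ from $f$ by at most $\rho$. The filter with constraint $Q_\theta\le-\Delta$ is recursively feasible from $S$ and keeps the real system in $S$.

(ii) *(Nearly minimal correction.)* Let $\pi_0$ be $L_0$-Lipschitz, let $\kappa(x)$ attain $I_{\lambda/2}(x)$, and let $\eta<\lambda/(2L)$. Every accepted pair satisfies
$$|u-\pi_0(x)|\le I_\lambda(x)+(1+2L_0)\eta .$$

*Proof:* (i) We have $Q_\theta(x,\pi(x))\le-\rho^2+\Delta\le-\Delta$. Moreover, $Q_\theta\le-\Delta$ implies $Q\le0$.

(ii) Let $\eta<\eta'\le\lambda/(2L)$. Choose $x'\in K$ with $|(x,u)-(x',\kappa(x'))|\le\eta'$. An input attaining $I_\lambda(x)$ has margin $\lambda/2$ at $x'$. Hence $|\kappa(x')-\pi_0(x')|\le I_\lambda(x)+L_0\eta'$. Apply the triangle inequality and let $\eta'\to\eta$. $\square$

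The coefficients of (5) are continuous in $x$. Sufficiently large networks in the form (3) therefore attain any $\Delta>0$ in (i).

### B. Discussion

The results have the following limits.

- The SACBF is designed for a given reference policy, and it accepts only a small ball of inputs. Section VI shows that small accepted sets cannot be avoided in general.
- The construction uses the model, and the number of cells can be exponential in $n$. We make no claim about the cost of training.
- The factor $C^{n/r}$ is bounded if $n/r$ and the parameters that determine $C$ are bounded. We do not know whether its exponential growth is necessary.
- The reference policy is reproduced only up to $\eta$, so asymptotic stability need not be preserved.
- Systems that are not continuously differentiable, such as the piecewise affine pendulum in [1], are not covered.

## VI. Case study

### A. Optimality of the orders

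Let $f(x,u)=(x_2,u)$ and $U=[-3,3]$. Let $\lambda=1/N$ for an integer $N\ge16$, and take the union of disjoint rectangles
$$X=K=\bigcup_{|j|\le N}\ [(4j-3)\lambda,(4j+3)\lambda]\times(-1)^j[1,3].$$
For $x\in K$, choose $j$ with $|x_2-4j\lambda|\le2\lambda$. Every input in $(-1)^j[1+\lambda,3-\lambda]$ then has margin $\lambda$.

Here $M=2$, $L=b=r=1$ and $\omega=0$, and the proof of Theorem 1 allows $\eta_0=1$. With $\eta=\lambda$, the theorem gives a margin and accepted intervals of order $\lambda$, and a Lipschitz constant of order $1/(\varepsilon\lambda)$. The implied constants do not depend on $N$. None of these orders can be improved.

**Proposition 1.** In this example the following statements hold.

(i) Every convex SACBF has $S\ne K$, a margin less than $4\lambda$, and accepted intervals shorter than $8\lambda$.

(ii) Let $\pi$ be $\Lambda$-Lipschitz on a compact $S\subseteq K$, with $f(x,\pi(x))\in K$ on $S$. Then
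$$\frac{\operatorname{area}(K\setminus S)}{\operatorname{area}(K)}\ge\frac18\min\Big\{1,\frac1{\Lambda\lambda}\Big\}.$$

*Proof:* If $f(x,u)\in K$, then $|u|\ge1$. If also $x_2\in T_j:=((4j-1)\lambda,(4j+1)\lambda)$, then $(-1)^ju\ge1$.

(i) The policy of Lemma 1 has constant sign on each connected subset of $S$. So $S$ contains no vertical segment of length $8\lambda$. All three claims follow, since $S$ contains a ball of radius $\rho$ and the image of every accepted interval.

(ii) A vertical section of a rectangle has length $2$. It contains at least $N/4-2\ge N/8$ of the disjoint intervals $((4j-1)\lambda,(4j+5)\lambda)$ with $j$ even. Consider one of them. If $S$ misses $T_j$ or $T_{j+1}$ there, it misses a length of $2\lambda$. Otherwise $\pi$ takes both signs there, and a closest pair of points with opposite signs bounds a gap of length at least $2/\Lambda$. Sum over the intervals and integrate over the sections. $\square$

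The example also shows that the regression target of [1] has to be changed. Let $B$ be a $\lambda_B$-contractive-set CBF with safe set $K$. If a continuous $Q_\theta$, convex in $u$, approximated $B\circ f$ on $K\times U$ with uniform error below $\lambda_B/2$, then $Q_\theta+\lambda_B/2$ would be a convex SACBF with $S=K$. This contradicts (i). The target (5), in contrast, lies in the class (3).

### B. An assumption on the dynamics is needed

Let $x=(y,z)\in\mathbb R^2\times\mathbb R$ and $U=[-3,3]$. Let $f(x,u)=(y/|y|,u)$, modified smoothly near $y=0$. Take $X=K=K_+\cup K_-$, where
$$K_\pm=\{(y,z): \tfrac12\le|y|\le\tfrac32,\ \pm y_1\ge-\tfrac12,\ \pm z\in[1,3]\}.$$
The policy that applies $u=2$ if $y_1\ge0$ and $u=-2$ otherwise has margin $1/2$. Yet there is no convex SACBF, with any safe set.

To see this, apply the policy of Lemma 1 from a fixed state of $S$. The states reached at time $t$ under disturbances in $\rho\mathbb B$ form a connected subset of $K$, so they lie in $K_+$ or in $K_-$. For large $t$, their $y$-components cover the unit circle. Neither set allows this.

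## VII. Conclusions and future work

For uniformly stabilizable systems with a non-vanishing input Jacobian, and for generic smooth systems, one convex quadratic constraint approximately reproduces any given robustly safe filter after the first time step. For a non-vanishing input Jacobian, uniform stabilizability is exactly the condition under which the margin is proportional to the accuracy.

It remains open how to learn such an SACBF efficiently from transition data, and how the best margin depends on $n/r$.

## Appendix

### A. Proof of Lemma 2

(i) Put $Y=60J/\delta\ge60$. On the torus $\mathbb R^n/(8H\mathbb Z)^n$, take a homogeneous Poisson process with one expected point per ball of radius $2$. Color its points independently and uniformly with $J$ colors. Delete every point that has another point within distance $1$. Let $P_j$ be the periodic lift of the surviving points of color $j$. The union of these sets is $1$-separated.

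Fix a location $y$ and a color $j$. Consider the event that $y+2\mathbb B$ contains exactly one point of the process, and that this point has color $j$ and lies within $\delta/2$ of $y$. Its probability is $q=(\delta/4)^n/(\mathrm eJ)$, and on this event the point survives.

By a volume bound, an $r$-disc of radius $H$ contains a $5$-separated set of at least $(H/5)^r$ points. Their balls of radius $2$ are disjoint on the torus, so the corresponding events are independent. The probability that the disc does not pass within $\delta/2$ of $P_j$ is therefore at most $\exp(-q(H/5)^r)$. Moreover,
$$q(H/5)^r\ge\frac{Y^{2n}(\delta/20)^n}{\mathrm eJ}=\frac{Y^n(3J)^n}{\mathrm eJ}\ge Y^n .$$

Write each disc as $y+\Theta(H\mathbb B)$, where $\Theta\in\mathbb R^{n\times r}$ has orthonormal columns. The centers in the torus have a $\delta/4$-net of size at most $(17H\sqrt n/\delta)^n$. The matrices $\Theta$ have a $\delta/(4H)$-net of size at most $(9H/\delta)^{nr}$. Every disc is then pointwise within $\delta/2$ of a disc formed from these nets.

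Since $17H\sqrt n/\delta\le Y^{4n}$, there are at most $Y^{8n^3}$ net discs. As $J\le Y$, the probability that some net disc fails for some color is at most $Y^{9n^3}\exp(-Y^n)$. This is less than one, because $Y>9\ln Y$ and $Y^{n-1}\ge n^3$. Hence some outcome satisfies (i).

(ii) The set $f(x,v)+G(x,v)(\sigma\mathbb B)$ contains an $r$-disc of radius $b\sigma=sH$. By (i), there are $u\in v+\sigma\mathbb B$ and $p\in sP_j$ with $|f(x,v)+G(x,v)(u-v)-p|\le\delta s$. The Taylor remainder is at most $\omega(\sigma)\sigma\le\delta s$. $\square$

### B. Proof of Lemma 3

*Step 1: invariant ellipsoids.* For $p\in P$, let $\|\xi\|_p^2$ be the optimal cost in (S3) for $p_0=p$ and $\xi_0=\xi$. This linear-quadratic value function is a quadratic form, and
$$|\xi|\le\|\xi\|_p\le\sqrt M|\xi| .$$
Let $A_p,G_p$ be the Jacobians at $(p,\nu(p))$. The Bellman equation has a linear minimizer $v=F_p\xi$, so
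$$\|\xi\|_p^2=|\xi|^2+|F_p\xi|^2+\|(A_p+G_pF_p)\xi\|_{\tau(p)}^2 .$$
It follows that
$$|(\xi,F_p\xi)|\le\|\xi\|_p,\qquad \|(A_p+G_pF_p)\xi\|_{\tau(p)}\le\Big(1-\frac1{2M}\Big)\|\xi\|_p .$$

Put $R=s/3$ and $a=\sqrt M\delta s=s/(32M)$. Define
$$E_p(t)=\{x:\|x-p\|_p\le t\},\qquad k_p(x)=\nu(p)+F_p(x-p).$$
The sets $E_p(R)$ are disjoint by (S2) and lie in $K$ by (6). For $x\in E_p(R)$, condition (S1) gives $k_p(x)\in U$ and
$$\|f(x,k_p(x))-\tau(p)\|_{\tau(p)}\le R-\frac R{2M}+\sqrt M\big(\omega(R)R+2\delta s\big)\le R-\tfrac{16}3a+\tfrac73a=R-3a. \tag{7}$$
Also, if $x,y\in K$ and $|x-y|\le\delta s/L$, then
$$\|f(x,\nu(y))-\tau(y)\|_{\tau(y)}\le3\sqrt M\delta s=3a\le R-3a. \tag{8}$$

*Step 2: a policy that avoids its own discontinuities.* Let $c\in[0,1)$, to be chosen in Step 3, and put $E=\bigcup_pE_p(R-ca)$. Partition $\mathbb R^n$ into the cubes
$$\beta\big(z+c\mathbf 1+[0,1)^n\big),\qquad z\in\mathbb Z^n,\qquad \beta=\frac{\delta s}{L\sqrt n}.$$
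In each cube $Z$ that meets $K$, pick a point $y_Z\in Z\cap K$. Define $\hat\kappa=k_p$ on $E_p(R-ca)$. On $Z\setminus E$, define $\hat\kappa=\nu(y_Z)$ if $Z$ meets $K$, and $\hat\kappa=\bar u$ otherwise. By (7), (8) and (S1), every $x\in K$ satisfies
$$f(x,\hat\kappa(x))\in\bigcup_pE_p(R-3a),\qquad \operatorname{dist}\big((x,\hat\kappa(x)),\operatorname{gr}\kappa\big)\le\frac\eta4+\frac s3 . \tag{9}$$

Let $W$ be the closed set formed by $\partial E$ and by the points of the cube faces that are not in $\operatorname{int}E$. A segment that misses $W$ lies in one ellipsoid, or lies outside $E$ and in one open cube. On such a segment, $\hat\kappa$ is affine with slope at most $\sqrt M$.

*Step 3: the safe set.* Put
$$w=\frac{\varepsilon\rho}{2n^{3/2}}\le\frac{\varepsilon\delta s}{4Ln^{3/2}},\qquad S=\{x\in K:\operatorname{dist}(x,W)\ge w\}.$$
The set $S$ is compact. Fix $x\in K$ and let $c$ be uniformly distributed.

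The probability that $x$ is closer than $w$ to a cube face is at most $2nw/\beta\le\varepsilon/2$.

If $x$ is closer than $w$ to $\partial E_p(R-ca)$, then $|x-p|<s/2$, which determines $p$. In that case also $\big|\|x-p\|_p-R+ca\big|<\sqrt Mw$. This has probability at most $2\sqrt Mw/a=2w/(\delta s)\le\varepsilon/2$.

By Fubini's theorem, some $c$ gives $\mu(K\setminus S)\le\varepsilon$. Fix this $c$. This proves (b).

We also have $E_p(R-2a)+\delta s\mathbb B\subseteq E_p(R-a)\subseteq\operatorname{int}E$, and $w\le\delta s$. Hence
$$E_p(R-2a)\subseteq S\qquad\forall p\in P. \tag{10}$$

*Step 4: the SACBF.* Define
$$\pi(x)=\bar u+\min\{1,\operatorname{dist}(x,W)/w\}\,(\hat\kappa(x)-\bar u)\in U .$$
On a segment that misses $W$, the map $\pi$ is $(\sqrt M+D_U/w)$-Lipschitz. If the segment from $x$ to $x'$ meets $W$, then
$$|\pi(x)-\pi(x')|\le|\pi(x)-\bar u|+|\pi(x')-\bar u|\le D_U|x-x'|/w .$$
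Since $\rho\le\delta s$ and $s\le D_U$, we have $\sqrt M\le D_U/\rho$. This proves (c).

Now let $x\in K$ and $u\in U$ with $|u-\hat\kappa(x)|\le\rho$. As $(L+1)\rho\le\delta s$, relations (9) and (10) give
$$f(x,u)+\rho\mathbb B\subseteq f(x,\hat\kappa(x))+\delta s\mathbb B\subseteq\bigcup_pE_p(R-2a)\subseteq S .$$
Moreover, $(x,u)$ is within $\eta/4+s/3+\rho<\eta$ of $\operatorname{gr}\kappa$.

Thus $\hat\kappa(x)$ is an entry input for every $x\in K$. On $S$ we have $\pi=\hat\kappa$, so the same two conclusions hold for every pair accepted by (5). Finally, $Q(x,\pi(x))=-\rho^2<0$. This proves (a). $\square$

### C. Proof of Theorem 1

We construct a $3M$-skeleton. Put
$$\delta=\frac1{32(3M)^{3/2}},\qquad \ell=\lceil16M\rceil,\qquad H=(60/\delta)^{2n/r},$$
$$\sigma=\frac{\eta}{4\ell L^\ell(1+2D_U/r_U)},\qquad s=\frac{b\sigma}H\le\sigma .$$
Take $\eta_0$ so small that $2\sigma\le r_U$ and $\omega(\sigma)\le\delta b/H$ whenever $\eta\le\eta_0$. Then $s\le\eta/4$ and $\omega(s)\le\delta$.

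For $x\in K$, let $v(x)=\kappa(x)+(2\sigma/r_U)(\bar u-\kappa(x))$. By convexity, $v(x)+2\sigma\mathbb B\subseteq U$. Lemma 2(ii) with $J=1$ gives $\nu(x)\in v(x)+\sigma\mathbb B$ and $\tau(x)\in sP_1$. Since
$$|\nu(x)-\kappa(x)|\le\sigma(1+2D_U/r_U)\le\eta/(4L),$$
conditions (S1) and (S2) hold.

For (S3), fix an orbit $(p_t)$. Let $(x_t)$ be the true trajectory from $p_0$ with inputs $\nu(p_t)$. By induction and (6), for $t\le\ell$,
$$|x_t-p_t|\le2\delta s\sum_{i<t}L^i\le2\delta s\,\ell L^\ell<\eta/2,\qquad x_t\in\operatorname{int}K .$$
By Definition 4, the linearization along $x_0,\dots,x_\ell$ has a solution of cost at most $M|\xi_0|^2$. Since $\ell\ge16M$, there is a time $T\in\{1,\dots,\ell\}$ with $|\xi_T|\le|\xi_0|/4$.

Apply the same $v_0,\dots,v_{T-1}$ to the linearization along $(p_t,\nu(p_t))$. The two sets of Jacobians are bounded by $L$ and differ by at most $\omega(\eta_0)$. If $\omega(\eta_0)$ is small enough in terms of $M$ and $L$, the new solution has $|\xi_T|\le|\xi_0|/2$, and its cost before time $T$ is at most $2M|\xi_0|^2$. Restart at $p_T$ and repeat. The total cost is at most
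$$2M|\xi_0|^2\sum_{k\ge0}4^{-k}\le3M|\xi_0|^2 .$$
This proves (S3).

Finally,
$$\frac{\delta s}{2L}=\frac{\delta b\,\eta}{8\ell L^{\ell+1}(1+2D_U/r_U)\,(60/\delta)^{2n/r}}\ge C^{-n/r}\eta$$
for a $C$ that depends only on $M$, $L$, $b$ and $D_U/r_U$, because $n/r\ge1$. Lemma 3 completes the proof. $\square$

### D. Proof of Theorem 2

We may assume $\gamma\le1$. Put $\Gamma=(3\sqrt n+2)/\gamma$. Fix a trajectory with $x_0,\dots,x_N\in\operatorname{int}K$. We first show that, for all $d_0,\dots,d_{N-1}\in\mathbb B$, there is a solution of
$$\xi_0=0,\qquad \xi_{t+1}=A_t\xi_t+G_tv_t+d_t,\qquad |\xi_t|\le\Gamma,\quad|v_t|\le\Gamma. \tag{11}$$

*Step 1: reduction.* By compactness, solvability of (11) passes to limits of trajectories. By Assumption 1, $f(x,\cdot)$ takes infinitely many values on every ball in $U$, for each $x\in K$. Perturbing the inputs one at a time, we may therefore assume that $x_0,\dots,x_N$ are distinct and that all inputs lie in $\operatorname{int}U$.

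Let $\kappa_0$ be a reference policy. Append an input $u_N\in\operatorname{int}U$ close to $\kappa_0(x_N)$, so that $f(x_N,u_N)\in\operatorname{int}K$.

*Step 2: a checkerboard policy.* Choose $\vartheta,\lambda>0$ so small that:

- $\kappa_0$ has margin $\lambda$;
- the balls $\Omega_t=x_t+\vartheta\mathbb B$, $0\le t\le N$, are disjoint subsets of $K$;
- if $x\in\Omega_t$ and $|u-u_t|\le\vartheta$, then $u\in U$ and $f(x,u)+\lambda\mathbb B\subseteq K$.

Partition $\mathbb R^n$ into the cubes $3\eta(z+[0,1)^n)$, $z\in\mathbb Z^n$. On the cube with index $z$, put $\chi=\sum_i2^{i-1}(z_i\bmod2)$. Let $e_1$ be the first coordinate vector, and define
$$\kappa_\eta(x)=u_t+3\eta\chi(x)e_1\ \text{ on }\Omega_t,\qquad \kappa_\eta=\kappa_0\ \text{ elsewhere}.$$
For small $\eta$, this is a reference policy with margin $\lambda$.

Its graph over $\Omega_t$ consists of one piece per cube, each of diameter at most $3\sqrt n\,\eta$. Distinct pieces are at least $3\eta$ apart. Indeed, either their values of $\chi$ differ, or their indices differ by at least two in some coordinate.

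*Step 3: connectedness bounds the response to disturbances.* Take a realization of $\kappa_\eta$ with accuracy $\eta$ and margin $\rho=\gamma\eta$. Let $\pi$ be the policy of Lemma 1, and let $u'$ be an entry input at $x_0$. For $d\in\mathbb B^N$, define
$$\zeta_0(d)=(x_0,u'),\qquad y_{t+1}=f(\zeta_t(d))+\rho d_t\in S,\qquad \zeta_{t+1}(d)=(y_{t+1},\pi(y_{t+1})).$$
Each $\zeta_t$ is continuous in $d$ and takes values within $\eta$ of $\operatorname{gr}\kappa_\eta$.

By induction on $t$, $\zeta_t(d)\to(x_t,u_t)$ uniformly in $d$ as $\eta\to0$. The state converges by continuity of $f$. The nearby points of the graph then lie over $\Omega_t$, so the input converges too.

For small $\eta$, the connected set $\zeta_t(\mathbb B^N)$ is thus covered by the closed $\eta$-neighborhoods of the pieces over $\Omega_t$. These neighborhoods are at least $\eta$ apart, so the set lies in one of them. Hence
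$$|\zeta_t(d)-\zeta_t(0)|\le(3\sqrt n+2)\eta=\Gamma\rho .$$
Fix $d$ and let $\eta\to0$ along a sequence on which $(\zeta_t(d)-\zeta_t(0))/\rho$ converges for every $t$. Since $f$ is continuously differentiable, the limits $(\xi_t,v_t)$ solve (11).

*Step 4: from bounded response to exponential decay.* This step follows the classical idea of Perron [17]. Put $\alpha=1/(2\Gamma L)$. Solve (11) for a given $d$. Then solve its rescaled version for the residual disturbance $\alpha A_t\xi_t$, whose size is at most $1/2$, and continue in this way. Summing these solutions shows that
$$\xi_0=0,\qquad \xi_{t+1}=(1+\alpha)A_t\xi_t+G_tv_t+d_t$$
has, for every $d$, a solution with $|\xi_t|,|v_t|\le2\Gamma\max_j|d_j|$.

Given a unit vector $\bar\xi$, take $d_0=(1+\alpha)A_0\bar\xi$ and $d_t=0$ for $t\ge1$. Replace $\xi_0$ by $\bar\xi$ and drop $d_0$. This gives an undisturbed solution from $\bar\xi$ that is bounded by $4\Gamma L$. The sequences $(1+\alpha)^{-t}\xi_t$ and $(1+\alpha)^{-t-1}v_t$ then solve (4), with cost at most
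$$32\Gamma^2L^2\sum_{t\ge0}(1+\alpha)^{-2t}.$$
This bound is independent of the trajectory and of $N$. $\square$

### E. Proof of Theorem 3

(i) We use the colors of Lemma 2 to record which regular trajectory is being followed, and at which step.

*Step 1: finitely many regular trajectories.* Let $x\in K$. The trajectory of $\kappa$ from $x$ lies in $\operatorname{int}K$ after time $0$. Regularity is an open condition. Assumption 2 therefore gives a regular trajectory $(x_t,u_t)_{t<\ell}$ from $x$ whose inputs lie in $\operatorname{int}U$ and whose pairs are at distance less than $\eta/(4L)$ from $\operatorname{gr}\kappa$.

Choose $\vartheta>0$ and $b\in(0,1]$ such that every sequence $(x'_t,u'_t)_{t<\ell}$ with $|(x'_t,u'_t)-(x_t,u_t)|\le\vartheta$ has the following properties:

- its pairs are within $\eta/(4L)$ of $\operatorname{gr}\kappa$;
- $u'_t+\vartheta\mathbb B\subseteq U$ and $|G(x'_t,u'_t)|\ge b$;
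- the controllability matrix of its linearization has $n$th singular value at least $b$.

Call such a sequence a *block*. Let $\Omega_t$ be the ball around $x_t$ of radius $\vartheta(2L)^{t-\ell}\le\vartheta/2$, and let $\Omega'_t$ be the concentric ball of half that radius. For $y\in\Omega_t\cap K$ we have $f(y,u_t)\in K$. If $t<\ell-1$, we also have $f(y,u_t)\in\Omega'_{t+1}$.

By compactness, finitely many such trajectories, indexed by $i$, have balls $\Omega'_{i,0}$ that cover $K$. Denote their inputs by $u_{i,t}$ and their lengths by $\ell_i$. Let $b$ be the smallest of their constants, and put $\bar\ell=\max_i\ell_i$.

Consider a sequence in $K\times U$ that starts a block within $\bar\ell$ steps. Its linearization can be driven to zero during that block. The cost is at most $M|\xi_0|^2$, where $M$ depends only on $L$, $b$ and $\bar\ell$.

*Step 2: the skeleton.* Put $\delta=1/(32M^{3/2})$. Apply Lemma 2 with $r=1$ and one color for each pair $(i,t)$ with $t<\ell_i$. Let $\sigma>0$ be small and put $s=b\sigma/H$. Note that $M$, $\delta$ and $H$ do not depend on $\sigma$.

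Give each $x\in K$ a *mode*. The mode is $(i,t)$ if $x\in sP_{(i,t)}\cap\Omega_{i,t}$. If there is no such pair, it is some $(i,0)$ with $x\in\Omega_{i,0}$.

Let $x$ have mode $(i,t)$. If $t<\ell_i-1$, its *next mode* is $(i,t+1)$. Otherwise its next mode is some $(i',0)$ with $f(x,u_{i,t})\in\Omega'_{i',0}$. Define $\nu(x)$ and $\tau(x)$ by Lemma 2(ii), with $v=u_{i,t}$ and with the next mode as the color.

For small $\sigma$, the hypotheses of Lemma 2(ii) hold, as do (S1), (S2) and the conditions on $s$ in Definition 5. In particular, $\tau(x)\in K$. Moreover,
$$|\tau(x)-f(x,u_{i,t})|\le L\sigma+2\delta s,$$
which for small $\sigma$ is below the radius of every ball $\Omega'_{j,k}$. So $\tau(x)$ lies in the ball of the next mode and has its color. The mode of $\tau(x)$ is therefore the next mode of $x$.

Every orbit thus reaches a mode $(i,0)$ within $\bar\ell$ steps. Its next $\ell_i$ pairs $(p_t,\nu(p_t))$ form a block. This proves (S3), and Lemma 3 applies.

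(ii) Let $g$ be the first column of $G$. For $x\in X$ and a unit vector $\psi$, put
$$\phi_{x,\psi}(u)=\det A(x,u)\cdot\psi^T\operatorname{adj}(A(x,u))\,g(x,u).$$
Let $\mathcal G$ be the set of smooth $f$ such that, for all $x$ and $\psi$ and at every $u\in U$, some derivative of $\phi_{x,\psi}$ of order at least zero is non-zero.

*$\mathcal G$ is open.* By compactness, derivatives up to a fixed order suffice for all $(x,\psi,u)$, and the largest of their moduli has a positive lower bound.

*$\mathcal G$ is dense.* Polynomial maps are dense. Let $f_0$ be a polynomial map of degree less than $k$, and put $k_i=(i+1)nk$. Write $u_1$ for the first input coordinate and $e_i$ for the coordinate vectors of $\mathbb R^n$. For $\alpha\ne0$, let
$$f=f_0+\alpha\Big(u_1^kx+\sum_{i=1}^nu_1^{k_i}e_i\Big).$$
As polynomials in $u_1$, $\det A$ has leading term $\alpha^nu_1^{nk}$, and $\operatorname{adj}A$ has leading term $\alpha^{n-1}u_1^{(n-1)k}I$.

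In $\operatorname{adj}(A)g$, the $i$th summand contributes degrees from $k_i-1$ to $k_i-1+(n-1)k$. These ranges are disjoint, and all other terms have degree less than $nk$. The coefficient of $u_1^{k_i-1+(n-1)k}$ is therefore $\alpha^nk_ie_i$. Hence every $\phi_{x,\psi}$ is a non-zero polynomial, and $f\in\mathcal G$. Let $\alpha\to0$.

*Every $f\in\mathcal G$ satisfies Assumption 2 with $\ell=n$.* Each $\phi_{x,\psi}$ is non-zero on a dense subset of $U$. We perturb the inputs of a given trajectory in order, by amounts small enough to keep the states in $X$.

Let $V_t$ be the subspace that (4) reaches at time $t$ from $\xi_0=0$. Choose a unit vector $\psi$, orthogonal to $V_t$ if $V_t\ne\mathbb R^n$. Perturb the input at time $t$ so that $\phi_{x_t,\psi}$ is non-zero there. Then $A_t$ is invertible and $g_t\ne0$. Also $A_t^{-1}g_t\notin V_t$, unless $V_t=\mathbb R^n$. Since
$$V_{t+1}\supseteq A_t\big(V_t+\mathbb R A_t^{-1}g_t\big),$$
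we get $\dim V_{t+1}\ge\min\{n,\dim V_t+1\}$. So $V_n=\mathbb R^n$.

(iii) Fix $x\in X$. The reachable set is the union over $\ell$ of the images of the analytic maps $(u_0,\dots,u_{\ell-1})\mapsto x_\ell$. It has positive measure, so by Sard's theorem one of these maps has rank $n$ somewhere. By analyticity, that map has rank $n$ on an open dense subset of $U^\ell$.

For each $y\in X$, the analytic map $G(y,\cdot)$ is not identically zero, so it is non-zero on a dense subset of $U$. First move a given input sequence into the open dense set. Then perturb its inputs in order, within that set, to make every $G_t$ non-zero. The resulting trajectory is regular. $\square$
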